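# The Minimax Risk of Multi-Label Learning from Averaged Crowd Votes Is a Staircase

Claude

*Autonomous unpublished manuscript*

## Abstract

Xia et al. (2024) learn a multi-label classifier from the averaged votes of $M$ annotators. Their error bound is of order $\mu/\sqrt n$, where $1/\mu$ is the average annotator margin, and it assumes that the aggregated transition matrices are given. We determine the best possible Hamming risk when they are not. We assume conditionally independent, better-than-random annotators with class-conditional noise, and a class of VC dimension $d$ containing a classifier correlated with each label. Put $\Delta=M/\mu$ and $\kappa=\mu^2/M$. For large $M$ with $2\mu\le M\le\mu^2$, and $n$ at most a fixed power of $M$, the minimax excess risk is of order
$$1\wedge\Big(\sqrt{\kappa d/n}+\min_{j=2,4,6,\dots}\big\{\Delta^{1-j}+\sqrt{\kappa^j/n}\big\}\Big).$$
This **staircase** alternates between descents and plateaus. Its overall exponent in $n$ is $1-\log\mu/\log M$ rather than $1/2$. Estimating the matrices involves a second staircase, over odd $j$. A learner that keeps the individual votes has no plateaus, so averaging can multiply the sample complexity by an arbitrarily large power of $M$.

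## 1. Introduction

Multi-label data are expensive to annotate, and crowds offer a cheap but unreliable source of labels. In Crowdsourced Multi-Label Learning (CMLL), each of $M$ annotators tags each of $K$ labels, and the goal is a predictor for unseen instances. Xia et al. (2024) observe that correcting every annotator separately requires $M\times K$ transition matrices, whose estimation errors may accumulate. Their method, CLEAR, therefore averages the votes and estimates only $K$ aggregated matrices.

The guarantee for CLEAR, however, takes these $K$ matrices as known. Averaging erases the identities of the annotators, and the usual consistent estimators of annotator quality depend on those identities. This leaves a basic question: *how well can any learner do from averaged votes alone?*

We answer it up to constants, under the assumptions of Section 3, for large crowds of weak annotators and polynomial sample sizes. First, we construct crowds whose vote counts agree to any prescribed order while their true labels differ. Second, we give an estimator, based on cumulants of the count, that matches the resulting lower bound. Even cumulants locate the decision threshold and odd cumulants measure the margin, so each improvement in classification requires two more orders. Third, we find the minimax rates when individual votes are kept and when the matrices are known. The accumulation of $M$ estimation errors turns out to be harmless for Hamming risk, whereas averaging is not.

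## 2. Related Work

### 2.1. Learning with Noisy Labels

Known noise rates permit unbiased loss correction (Natarajan et al., 2013). Unknown rates are usually estimated from anchor points (Liu & Tao, 2016), and a single noisy label does not in general determine the Bayes classifier (Bakshi & Maity, 2023). Liu et al. (2023) and Nguyen et al. (2023) ask how many repeated labels restore identifiability. These are population statements, while we study finite samples.

### 2.2. Crowdsourcing

With annotator identities, the model of Dawid & Skene (1979) can be estimated from low-order moments (Jaffe et al., 2015; Zhang et al., 2016). Hui & Walter (1980) use subpopulations with different prevalences, and Hanada & Futami (2026) obtain $n^{-1/2}$ rates in this way for a fixed number of identified annotators. We borrow the subpopulation idea. Our estimator for individual votes is a variant of these moment methods.

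Wei et al. (2023) and Cheng et al. (2022) compare separate labels with aggregated ones such as majority votes. In the latter work both converge at rate $n^{-1/2}$, with different variances. Chen & Wang (2019) quantify the price of anonymity in hypothesis testing. We know of no earlier minimax rate for learning from the vote counts of an unknown heterogeneous crowd.

### 2.3. Moment Matching

Moment matching gives sharp rates for Gaussian mixtures (Hardt & Price, 2015; Wu & Yang, 2020) and binomial mixtures (Vinayak et al., 2019; Lin et al., 2026). Sums of unequal Bernoulli variables with matching moments are known to be close (Roos, 2000; Daskalakis & Papadimitriou, 2015), and our Lemma 1 uses an orthogonal expansion of that kind. The new feature is that a mixture of only two components needs an unbounded number of moments, with their parity deciding what they reveal.

## 3. Problem Setting

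### 3.1. Multi-Label Learning

An example consists of $X\in\mathcal X$ and $\boldsymbol Y\in\{0,1\}^K$. Let $\mathcal H$ be a pointwise measurable class of functions $\mathcal X\to\{0,1\}$ with VC dimension $d\ge3$. The excess Hamming risk of a predictor $\boldsymbol f$ is
$$\mathcal E(\boldsymbol f)=\frac1K\sum_{k=1}^K\Big(P(f_k(X)\ne Y_k)-\inf_{h\in\mathcal H}P(h(X)\ne Y_k)\Big).$$

### 3.2. Crowdsourced Multi-Label Learning

**Data Generation Process.** Given $(X,Y_k)$, the votes $\tilde Y_{1k},\dots,\tilde Y_{Mk}$ are independent. Vote $m$ equals $1$ with probability $a_{mk}$ if $Y_k=0$, and with probability $b_{mk}$ if $Y_k=1$. The aggregated matrix $\bar{\boldsymbol T}^k$ has entries $\bar T^k_{01}=\frac1M\sum_m a_{mk}$ and $\bar T^k_{10}=1-\frac1M\sum_m b_{mk}$.

Fix $v\in(0,1/20]$. Let $\mathcal P$ be the set of models such that, for every $k$:

- **(A1)** $a_{mk}<b_{mk}$ for all $m$.
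- **(A2)** $1-\bar T^k_{01}-\bar T^k_{10}\ge1/\mu$.
- **(A3)** Some $h\in\mathcal H$ has $\operatorname{Cov}(h(X),Y_k)\ge v$.

Conditions (A1) and (A2) come from Xia et al. (2024). A condition like (A3) is necessary: $Y\equiv1$ with rates $(a,b)$ produces the same votes as $Y\equiv0$ with rates $(b,b')$.

A **count-based** learner sees $n$ independent copies of $(X,S_1,\dots,S_K)$, where $S_k=\sum_m\tilde Y_{mk}$. CLEAR is count-based, including its matrix estimation step. We measure the error of estimated matrices relative to the margin:
$$\mathcal L(\hat{\boldsymbol T})=\frac1K\sum_{k=1}^K 1\wedge\frac{|\hat T^k_{01}-\bar T^k_{01}|+|\hat T^k_{10}-\bar T^k_{10}|}{1-\bar T^k_{01}-\bar T^k_{10}}.$$

**Standing Assumptions.** Fix an integer $J\ge1$. Positive constants $c,C,C_0,M_0$, and those implicit in $\asymp$ and $O(\cdot)$, depend only on $J$ and $v$. Throughout, $M\ge M_0$ and $2\mu\le M\le\mu^2$. Define
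$$\Delta=\frac M\mu\ge2,\qquad\kappa=\frac{\mu^2}M=\frac M{\Delta^2}\ge1,\qquad\varepsilon_j=\Delta^{1-j}+\sqrt{\frac{\kappa^j}n},\tag{1}$$
and put $\varepsilon_{\rm even}=\inf_{j=2,4,\dots}\varepsilon_j$ and $\varepsilon_{\rm odd}=\inf_{j=3,5,\dots}\varepsilon_j$.

## 4. Main Results

### 4.1. Lower Bound for Averaged Votes

**Theorem 1.** *Let $n\le M^J$. All count-based learners $\hat{\boldsymbol f}$ and estimators $\hat{\boldsymbol T}$ satisfy*
$$\sup_{\mathcal P}\mathbb E\,\mathcal E(\hat{\boldsymbol f})\ge c\big[1\wedge(\sqrt{\kappa d/n}+\varepsilon_{\rm even})\big],\qquad\sup_{\mathcal P}\mathbb E\,\mathcal L(\hat{\boldsymbol T})\ge c\big[1\wedge(\varepsilon_{\rm even}+\varepsilon_{\rm odd})\big].$$
*The terms $\varepsilon_{\rm even}$ and $\varepsilon_{\rm odd}$ arise already when $X$ is uniform on three points and every annotator has margin in $[1/\mu,3/\mu]$. On these models, every count-based probability predictor has worst-case expected excess cross-entropy at least $c[1\wedge(\varepsilon_{\rm even}+\varepsilon_{\rm odd})]^2$ per label.*

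The proof is in Appendix A.

**Remark.** The mere existence of anchor points does not help. If $\mathcal X$ has two spare points, give them posteriors $0$ and $1$ and a mass tending to zero. The effect on the sample law and on the risks vanishes.

### 4.2. Transition Matrix Estimation from Cumulants

Fix a label and drop the index $k$. Let $A$ and $B$ be the laws of $S$ given $Y=0$ and $Y=1$. Put
$$\alpha=\sum_m a_m,\qquad D=\sum_m(b_m-a_m)\ge\Delta,\qquad\tau=\alpha+D/2.$$
The Bayes rule predicts $1$ where $\mathbb E[S\mid X]>\tau$.

For real $t$, the signed measure $Q_t=(1-y)A+yB$ with $y=(t-\alpha)/D$ has mass $1$ and mean $t$. Since $\mathbb E[S^i\mid X,Y]$ is an affine function of $Y$ alone, its moments are observable. For any $h$ correlated with $Y$,
$$\int s^i\,dQ_t=\mathbb ES^i+(t-\mathbb ES)\frac{\operatorname{Cov}(h(X),S^i)}{\operatorname{Cov}(h(X),S)}.\tag{2}$$

Let $\Gamma_i(t)$ be the $i$-th cumulant of $Q_t$. By (A1), $\Gamma_i(\tau+D/2)-\Gamma_i(\tau-D/2)=O(D)$, although $\Gamma_i$ varies on the scale $D^i$. We therefore search for two points at which the cumulants nearly agree. Below, $\delta$ is the constant of Lemma 3, and undefined quantities are set arbitrarily.

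**Algorithm 1** Cumulant matching at order $j$.

1. On the first half of the sample, choose $h\in\mathcal H$ maximizing the empirical covariance with $S$.
2. On the second half, estimate the moments (2) by plug-in, and convert them to cumulants $\hat\Gamma_i(t)$.
3. Let $\tau_0$ maximize the parabola $\hat\Gamma_2$. If $j=2$, output $\hat\tau_2=\tau_0$.
4. Otherwise put $D_0=(-2\hat\Gamma_3'(\tau_0))_+^{1/2}$. Output a pair $(\hat\tau_j,\hat D_j)$ minimizing
$$\max_{i\in\{j-1,j\}}\frac{|\hat\Gamma_i(t+g/2)-\hat\Gamma_i(t-g/2)|}{D_0^i\,\varepsilon_i}$$
over all $(t,g)$ with $|t-\tau_0|\le\delta D_0/4$ and $|g-D_0|\le\delta D_0/4$.

Let $\hat\tau=\hat\tau_j$ for the even $j\le J+2$ minimizing $\varepsilon_j$. Let $\hat D=\hat D_j$ for the best odd $j$ with $3\le j\le J+2$. The classifier $\hat f$ maximizes $\sum_i h(X_i)(S_i-\hat\tau)$ over $h\in\mathcal H$, using the first half of the sample. The estimated entries are $\hat T_{01}=(\hat\tau-\hat D/2)/M$ and $\hat T_{10}=1-(\hat\tau+\hat D/2)/M$.

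**Theorem 2.** *Let $n\le M^J$. Applied to each label, this procedure satisfies*
$$\sup_{\mathcal P}\mathbb E\,\mathcal E(\hat{\boldsymbol f})\le C\big[1\wedge(\sqrt{\kappa d/n}+\varepsilon_{\rm even})\big].$$
*If also $n\ge C_0\kappa d$, then $\sup_{\mathcal P}\mathbb E\,\mathcal L(\hat{\boldsymbol T})\le C[1\wedge(\varepsilon_{\rm even}+\varepsilon_{\rm odd})]$.*

The proof is in Appendix B.

### 4.3. The Minimax Staircase

Theorems 1 and 2 match. For bounded $d$, even $j\ge2$ and $n\le M^J$, they give the following rates.

| Sample size | Minimax excess Hamming risk |
|---|---|
| $M^j\Delta^{-6}\le n\le M^j\Delta^{-2}$ | $1\wedge\sqrt{\kappa^j/n}$ (descent) |
| $M^j\Delta^{-2}\le n\le M^{j+2}\Delta^{-6}$ | $\Delta^{1-j}$ (plateau) |

On each plateau, multiplying the sample size by $\kappa^2$ gains only a constant factor. The plateaus are not caused by non-identifiability, since each is followed by another descent.

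**Proposition 1.** *Let $\beta=1-\log\mu/\log M\in(0,1/2]$. Then $n^{-\beta}\le1\wedge\varepsilon_{\rm even}\le2\Delta^3n^{-\beta}$.*

*Proof.* Write $n=M^\nu$, so that $n^{-\beta}=\Delta^{-\nu}$. If $j\le\nu$, then $\Delta^{1-j}\ge\Delta^{-\nu}$. If $j\ge\nu$, then $\sqrt{\kappa^j/n}\ge\Delta^{-\nu}$. This proves the lower bound. The upper bound is trivial for $\nu<2$. Otherwise the largest even $j\le\nu$ has $\varepsilon_j\le\Delta^{1-j}+\Delta^{-j}\le2\Delta^{3-\nu}$. ∎

For example, with $M=\mu^{3/2}$ annotators the overall exponent is $1/3$. For fixed $\beta<1/2$, no count-based learner has risk $\mathrm{poly}(\mu,M)/\sqrt n$ at all polynomial sample sizes.

**Remark.** Since $\mathcal P$ grows with $\mu$, the other crowd sizes follow by comparison. For $n\le M^J$, the minimax risk is of constant order when $M\le2\mu$, and is $O(\sqrt{d/n})$ when $M\ge\mu^2$.

### 4.4. The Cost of Aggregation

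**Theorem 3.** *For every $n$, the minimax excess Hamming risk over $\mathcal P$ is of order:*

*(Known matrices) $1\wedge\sqrt{\kappa d/n}$ if the $\bar{\boldsymbol T}^k$ are given, whether counts or individual votes are observed;*

*(Individual votes) $1\wedge(\sqrt{\kappa d/n}+\kappa/\sqrt n)$ if the matrices are unknown and individual votes are observed.*

The proof is in Appendix C. With known matrices, the optimal factor for Hamming risk is thus $\mu/\sqrt M$.

Now fix $d$, $\beta<1/2$ and an even $j\ge4$, and let $M\to\infty$. Excess risk $\epsilon=\Delta^{2-j}$ requires $n\asymp\kappa^2/\epsilon^2$ examples with individual votes. By Theorems 1 and 2, it requires $n\asymp\kappa^j/\epsilon^2$ with counts. The ratio is $M^{(1-2\beta)(j-2)}$, which exceeds any given power of $M$ for large $j$.

## 5. Conclusion

We determined, up to constants, the minimax Hamming risk of CMLL from averaged votes at polynomial sample sizes. The analysis has three limits. The constants are not optimized, so it says nothing quantitative about small crowds such as $M=5$. It does not determine the rate for superpolynomial $n$. Finally, the plateaus are proved with annotators who have different base rates, and additional homogeneity assumptions may remove them.

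## References

Bakshi, S. and Maity, S. Bayes classifier cannot be learned from noisy responses with unknown noise rates. arXiv:2304.06574, 2023.

Chen, W.-N. and Wang, I-H. Anonymous heterogeneous distributed detection: Optimal decision rules, error exponents, and the price of anonymity. *IEEE Trans. Inf. Theory*, 2019.

Cheng, C., Asi, H., and Duchi, J. How many labelers do you have? A closer look at gold-standard labels. arXiv:2206.12041, 2022.

Daskalakis, C. and Papadimitriou, C. Sparse covers for sums of indicators. *Probab. Theory Relat. Fields*, 2015.

Dawid, A. P. and Skene, A. M. Maximum likelihood estimation of observer error-rates using the EM algorithm. *Applied Statistics*, 1979.

Hanada, K. and Futami, F. Noisy-label calibration with multiple unreliable labels. arXiv:2610.19543, 2026.

Hardt, M. and Price, E. Tight bounds for learning a mixture of two Gaussians. In *STOC*, 2015.

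Hui, S. L. and Walter, S. D. Estimating the error rates of diagnostic tests. *Biometrics*, 1980.

Jaffe, A., Nadler, B., and Kluger, Y. Estimating the accuracies of multiple classifiers without labeled data. In *AISTATS*, 2015.

Lin, W., He, R., Liang, P., and Chen, J. Estimating majority-vote accuracy and other threshold metrics from few answers: Minimax rates. arXiv:2612.48663, 2026.

Liu, T. and Tao, D. Classification with noisy labels by importance reweighting. *IEEE TPAMI*, 2016.

Liu, Y., Cheng, H., and Zhang, K. Identifiability of label noise transition matrix. In *ICML*, 2023.

Natarajan, N., Dhillon, I., Ravikumar, P., and Tewari, A. Learning with noisy labels. In *NeurIPS*, 2013.

Nguyen, C., Do, T.-T., and Carneiro, G. Towards the identifiability in noisy label learning: A multinomial mixture modelling approach. arXiv:2301.01405, 2023.

Roos, B. Binomial approximation to the Poisson binomial distribution: The Krawtchouk expansion. *Theory Probab. Appl.*, 2000.

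van der Vaart, A. and Wellner, J. *Weak Convergence and Empirical Processes*. Springer, 1996.

Vinayak, R. K., Kong, W., Valiant, G., and Kakade, S. Maximum likelihood estimation for learning populations of parameters. In *ICML*, 2019.

Wei, J., Zhu, Z., Luo, T., Amid, E., Kumar, A., and Liu, Y. To aggregate or not? Learning with separate noisy labels. In *KDD*, 2023.

Wu, Y. and Yang, P. Optimal estimation of Gaussian mixtures via denoised method of moments. *Ann. Statist.*, 2020.

Xia, M., Huang, Z., Wu, R., Lyu, G., Zhao, J., Chen, G., and Wang, H. Unbiased multi-label learning from crowdsourced annotations. In *ICML*, 2024.

Zhang, Y., Chen, X., Zhou, D., and Jordan, M. I. Spectral methods meet EM: A provably optimal algorithm for crowdsourcing. *JMLR*, 2016.

## A. Proof of Theorem 1

We treat one label first. Identify a signed measure $\rho$ on $\{0,\dots,M\}$ with the polynomial $\sum_s\rho(s)(1+w)^s$, and write $\|\rho\|_A^2=\sum_s\rho(s)^2/A(s)$. A dot denotes the derivative in $t$. The following lemma builds a moving crowd that imitates a change in the true labels.

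**Lemma 1.** *Let $2\le j\le J+2$ and $\sigma=(-1)^{j-1}$. There is a smooth path of crowds, indexed by $0\le t\le c\min\{1,\Delta^{3-j}\}$, with all margins $b_m-a_m$ in $[1/\mu,3/\mu]$, such that*
$$\rho_A=\dot A-(B-A),\qquad\rho_B=\dot B-\sigma(A-B)$$
*satisfy $\|\rho_A\|_A^2+\|\rho_B\|_B^2\le C\kappa^{-j}$. Moreover $\frac d{dt}\bar T_{01}\ge1/\mu$. For $j=2$ all annotators are identical.*

*Proof.* **Construction.** Put $q=j-1$. Split the annotators into $q$ groups of sizes $N_g\ge M/(2q)\ge j$. Group $g$ has rates $a_g,b_g$ and margin $\gamma_g=b_g-a_g$. Start at $a_g(0)=\frac14+\frac g{2j}$ and $\gamma_g(0)=2/\mu$, and consider the box
$$\Omega=\Big\{|a_g-a_g(0)|\le\tfrac1{16j},\ \ |\gamma_g-2/\mu|\le1/\mu\ \text{ for all }g\Big\}.$$
We may assume $\mu\ge\sqrt M\ge48j$. On $\Omega$ all rates then lie in $[1/8,7/8]$. The $a_g$ are $\frac1{4j}$-separated, and so are the $b_g$.

Let $u_g=w/(1+a_gw)$ and $u'_g=w/(1+b_gw)$. Since $A=\prod_g(1+a_gw)^{N_g}$, and similarly for $B$,
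$$\frac{\dot A}A=\sum_gN_g\dot a_gu_g,\qquad\frac BA=\prod_g(1+\gamma_gu_g)^{N_g},$$
$$\frac{\dot B}B=\sum_gN_g\dot b_gu'_g,\qquad\frac AB=\prod_g(1-\gamma_gu'_g)^{N_g}.$$
Define the velocities by $N_g\dot a_g=p_g$ and $N_g\dot b_g=p'_g$, where
$$\sum_gp_gu_g\equiv\frac BA-1,\qquad\sum_gp'_gu'_g\equiv\sigma\Big(\frac AB-1\Big)\pmod{w^{q+1}}.\tag{3}$$
Comparing coefficients of $w,\dots,w^q$ gives linear systems $V(a)p=r$ and $V(b)p'=r'$, with $V(a)_{ig}=(-a_g)^{i-1}$. These Vandermonde matrices have bounded inverses, and $\|V(a)^{-1}-V(b)^{-1}\|\le C/\mu$. So (3) defines a smooth differential equation on $\Omega$. Its first row gives $\sum_gN_g\dot a_g=D\ge\Delta$, which proves the claim about $\bar T_{01}$.

**Lifetime.** On $\Omega$ we have $\Delta\le D\le3\Delta$. The series $\log(B/A)$ starts with $Dw$, and its next $q-1$ coefficients are $O(\Delta)$. Hence
$$r_i=D^i/i!+O(\Delta^{i-1}),\qquad r'_i=\sigma(-D)^i/i!+O(\Delta^{i-1}).$$
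The choice of $\sigma$ cancels the leading term of $r_q-r'_q$, so $\|r-r'\|\le C\Delta^{q-1}$. Using $\Delta\le\mu$, we obtain
$$\|p\|+\|p'\|\le C\Delta^q,\qquad\|p-p'\|\le C(\Delta^{q-1}+\Delta^q/\mu)\le C\Delta^{q-1}.$$
During a time $c\Delta^{2-q}$, each $a_g$ therefore moves by at most $Cc\Delta^2/M\le Cc$, and each $\gamma_g$ by at most $Cc/\mu$. For small $c$ the solution stays in $\Omega$.

**A norm bound.** Under $Y=0$, the variables $\phi_m=(\tilde Y_m-a_m)/(a_m(1-a_m))$ are independent and centered. They satisfy $\mathbb E\phi_m^2\le10$ and $\mathbb E[\phi_m(1+w)^{\tilde Y_m}]=w$.

For a multi-index $\boldsymbol l$ with $0\le l_g\le N_g$, let $\Phi_{\boldsymbol l}$ be the average of $\prod_{m\in I}\phi_m$ over the sets $I$ with $l_g$ members in each group $g$. The $\Phi_{\boldsymbol l}$ are orthogonal, and $\mathbb E[\Phi_{\boldsymbol l}(1+w)^S]=Au^{\boldsymbol l}$, where $u^{\boldsymbol l}=\prod_gu_g^{l_g}$. Thus $Au^{\boldsymbol l}$ has density $\mathbb E[\Phi_{\boldsymbol l}\mid S]$ with respect to $A$. Jensen's inequality gives, for real $z_{\boldsymbol l}$,
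$$\Big\|A\sum_{\boldsymbol l}z_{\boldsymbol l}u^{\boldsymbol l}\Big\|_A^2\le\sum_{\boldsymbol l}z_{\boldsymbol l}^2\,10^{|\boldsymbol l|}\prod_g\binom{N_g}{l_g}^{-1}.\tag{4}$$

**The residual.** We have $\rho_A=AF$, where
$$F=\sum_gp_gu_g+1-\prod_g(1+\gamma_gu_g)^{N_g},$$
and $F\equiv0\pmod{w^j}$ by (3). Write $F=F_{\rm lo}+F_{\rm hi}$, where $F_{\rm hi}$ collects the monomials in $u_1,\dots,u_q$ of degree at least $j$. By (4) and $\kappa\ge1$,
$$\|AF_{\rm hi}\|_A^2\le\sum_{i\ge j}\binom Mi\Big(\frac{90}{\mu^2}\Big)^i\le\sum_{i\ge j}\frac{(90/\kappa)^i}{i!}\le C\kappa^{-j}.$$

The polynomial $F_{\rm lo}$ has degree at most $q$ and coefficients $O(\Delta^q)$, and it also vanishes modulo $w^j$. In every monomial of degree at most $q$ that contains some $u_g$ with $g\ne1$, apply the identity
$$u_g=u_1+(a_1-a_g)u_1u_g$$
to that factor. This produces one monomial with fewer factors other than $u_1$, and one of higher degree.

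After boundedly many steps, $F_{\rm lo}$ becomes a polynomial in $u_1$ of degree at most $q$, plus monomials of degree exactly $j$ with coefficients $O(\Delta^q)$. The first part is zero, because $F_{\rm lo}\equiv0\pmod{w^j}$ and $u_1=w+O(w^2)$. So (4) gives $\|AF_{\rm lo}\|_A^2\le C\Delta^{2q}M^{-j}\le C\kappa^{-j}$.

The same argument, with $b_g$, $u'_g$ and $-\gamma_g$, bounds $\rho_B$. ∎

**Indistinguishable models.** Let $X$ be uniform on three points $x_1,x_2,x_3$ shattered by $\mathcal H$. For a small constant $c$, put
$$\theta=c\min\{1,\Delta^{3-j},\sqrt{\kappa^j/n}\}\le1/8.$$
Start the posterior $\eta=P(Y=1\mid X)$ at $(\frac14,\frac34,\frac{1+\theta}2)$, and let $\dot\eta=-(1-\eta)+\sigma\eta$. Explicitly, $\eta_t=\eta_0-t$ for even $j$, and $\eta_t=\frac12+e^{2t}(\eta_0-\frac12)$ for odd $j$. For $t\le\theta$, the indicator of $x_2$ has covariance at least $1/15$ with $Y$. So these models lie in $\mathcal P$.

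The law of $S$ given $X$ is $P_t=(1-\eta)A+\eta B$. Our choice of $\dot\eta$ gives $\dot P_t=(1-\eta)\rho_A+\eta\rho_B$. By Cauchy–Schwarz,
$$\sum_s\dot P_t(s)^2/P_t(s)\le(1-\eta)\|\rho_A\|_A^2+\eta\|\rho_B\|_B^2\le C\kappa^{-j}.$$
Integrating yields $\|\sqrt{P_\theta}-\sqrt{P_0}\|_2\le C\theta\kappa^{-j/2}$. Squared Hellinger distance is subadditive over products. Hence the $n$-sample laws at times $0$ and $\theta$ are within total variation $C\theta\sqrt{n/\kappa^j}\le1/2$.

By Le Cam's argument, if the two losses of every action sum to at least $s$, then every procedure has average risk at least $s/4$. We apply this to three losses.

- For even $j$, $\eta(x_3)$ moves from $\frac{1+\theta}2$ to $\frac{1-\theta}2$. The two excess Hamming risks sum to at least $\theta/3$.
- For every $j$, $\bar T_{01}$ moves by at least $\theta/\mu$. The two values of $\mathcal L$ sum to at least $\theta/3$.
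- For every $j$, $\eta(x_2)$ moves by at least $\theta/2$. By Pinsker's inequality, the two excess cross-entropies sum to at least $\theta^2/12$.

**Choice of order.** Since $n\le M^J$ and $\Delta\le\sqrt M$,
$$\Delta^{1-j}\le\sqrt{\kappa^j/n}\qquad\text{whenever }j\ge J+1.\tag{5}$$
Fix a parity, and let $j\ge2$ be the smallest integer of that parity for which the inequality in (5) holds. Then $j\le J+2$ and $\sqrt{\kappa^j/n}\ge\varepsilon_j/2$. If $j\le3$, then $\Delta^{3-j}\ge1$. If $j\ge4$, minimality gives $\Delta^{3-j}\ge\varepsilon_{j-2}/2$. So $\theta\ge c(1\wedge\varepsilon_{\rm even})$ or $\theta\ge c(1\wedge\varepsilon_{\rm odd})$, according to the parity.

**The dimension term.** Take identical annotators with $a=\frac12-\frac1\mu$ and $b=\frac12+\frac1\mu$. Among $d$ shattered points, give two points mass $1/3$ each, with posteriors $\frac14$ and $\frac34$. Spread the remaining mass evenly over the other points, with posteriors $\frac12\pm\theta$, where now $\theta=c(1\wedge\sqrt{\kappa d/n})\le1/4$. Condition (A3) holds with covariance at least $1/18$.

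The $\chi^2$ divergence between the two class-conditional laws of the full vote vector is at most $(1+40/\mu^2)^M-1\le C/\kappa$. Flipping one sign therefore changes the law of one example by at most $C\theta^2/(\kappa d)$ in squared Hellinger distance. Apply Le Cam's argument to each sign and sum, as in Assouad's lemma. The average excess risk is at least $c\theta$, even if the crowd is known and individual votes are observed.

**Several labels.** Draw the hypothesis independently for each label, and generate the labels and their votes independently given $X$. Given the instances, the data for other labels are independent of the hypothesis and data for label $k$. Each average-risk bound above thus holds for every label, and hence for the mean over labels. ∎

## B. Proof of Theorem 2

The losses are averages over labels, so it suffices to treat one label. Both losses are at most $1$. We may assume $n\ge C_0\kappa d$, since the bound on $\mathcal E$ is otherwise trivial.

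Put $U=(S-\alpha)/D$, so that $\mathbb E[U\mid X,Y]=Y$. Given $Y$, the count is a sum of $M$ independent bounded variables. Hence $\mathbb E|U|^l\le C\kappa^{l/2}$ for $l\le2J+4$. We write $\hat{\mathbb E}$ for the empirical mean on the relevant half of the sample.

**Lemma 2.** *With probability at least $1-C\kappa/n$, the function $h$ of Step 1 satisfies $\operatorname{Cov}(h,Y)\ge v/2$. Moreover, for any estimate $\hat\tau$,*
$$\mathbb E\,\mathcal E(\hat f)\le C\sqrt{\kappa d/n}+4\,\mathbb E\big[1\wedge|\hat\tau-\tau|/D\big].$$

*Proof.* On the first half, let
$$W=\sup_{h}|(\hat{\mathbb E}-\mathbb E)hU|+\sup_h|(\hat{\mathbb E}-\mathbb E)h|+|(\hat{\mathbb E}-\mathbb E)U|.$$
We use the VC maximal inequality (van der Vaart & Wellner, 1996, Theorems 2.6.7 and 2.14.1): for square-integrable $V$,
$$\mathbb E\sup_h|(\hat{\mathbb E}-\mathbb E)hV|\le C\sqrt{d\,\mathbb EV^2/n}.$$
It gives $\mathbb EW\le C\sqrt{\kappa d/n}$, which is at most $v/8$ for large $C_0$. Replacing one observation changes $W$ by at most $C(1+|U_i|+|U'_i|)/n$. So $\operatorname{Var}W\le C\kappa/n$ by the Efron–Stein inequality, and $P(W>v/4)\le C\kappa/n$.

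Every empirical covariance of $h$ with $U$ is within $W$ of $\operatorname{Cov}(h,U)=\operatorname{Cov}(h,Y)$. Together with (A3), this proves the first claim.

For the second claim, note that $P(h\ne Y)=\mathbb EY-2\mathbb E[h(U-\frac12)]$. The classifier maximizes $\hat{\mathbb E}[h(U-\frac12-x)]$, where $x=(\hat\tau-\tau)/D$. This objective is uniformly within $W+|x|$ of $\mathbb E[h(U-\frac12)]$. Hence $\mathcal E(\hat f)\le4(W+|x|)$. ∎

From now on, condition on the first half and assume $\operatorname{Cov}(h,Y)\ge v/2$. The excluded event costs at most $C\kappa/n\le C\varepsilon_j$ for every $j\ge2$. For $2\le i\le J+2$, define
$$\psi_i(y)=D^{-i}\Gamma_i(\alpha+Dy),\qquad G_i(x,e)=\psi_i(1+x+e)-\psi_i(x-e),$$
and define $\hat\psi_i$ in the same way from $\hat\Gamma_i$. A candidate $(t,g)$ in Step 4 corresponds to $x=(t-\tau)/D$ and $e=(g-D)/(2D)$.

Let the polynomial $\varphi_i(y)$ be the $i$-th cumulant of a Bernoulli$(y)$ variable. For $i\ge2$, it satisfies $\varphi_i(y)=y+O(y^2)$ and $\varphi_i(1-y)=(-1)^i\varphi_i(y)$.

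**Lemma 3.** *We have $\psi_i(y)=\psi_i(0)+\varphi_i(y)+R_i(y)$, where $R_i$ is a polynomial of degree at most $i$ with coefficients $O(1/\Delta)$. Also $|G_i(0,0)|\le C\Delta^{1-i}$. There is a constant $\delta\in(0,1)$ such that, whenever $|x|,|e|,1/\Delta\le\delta$,*
$$|x|\le|G_i(x,e)|+C(\Delta^{1-i}+|e|/\Delta)\qquad\text{for even }i,\tag{6}$$
$$|e|\le|G_i(x,e)|+C(\Delta^{1-i}+|x|/\Delta+x^2)\qquad\text{for odd }i.\tag{7}$$

*Proof.* Let $L(\xi)=\log\mathbb E[e^{\xi U}\mid Y=1]-\log\mathbb E[e^{\xi U}\mid Y=0]$. Then
$$L(\xi)=\xi+\sum_{i\ge2}\lambda_i\frac{\xi^i}{i!},\qquad\lambda_i=D^{-i}\sum_m\big(\varphi_i(b_m)-\varphi_i(a_m)\big).$$
By (A1), $\sum_m|b_m-a_m|=D$. So $|\lambda_i|\le CD^{1-i}\le C\Delta^{1-i}$.

The difference $\psi_i(y)-\psi_i(0)$ is the coefficient of $\xi^i/i!$ in
$$\log(1-y+ye^L)=\sum_{l\ge1}\varphi_l(y)\frac{L^l}{l!}.$$
It equals $\varphi_i(y)$ plus terms that each contain some $\lambda_l$. This gives $R_i$, with $R_i(0)=0$ and $R_i(1)=\lambda_i=G_i(0,0)$. For $|x|,|e|\le1$ it follows that
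$$G_i(x,e)=(-1)^i\varphi_i(-x-e)-\varphi_i(x-e)+O\big(\Delta^{1-i}+(|x|+|e|)/\Delta\big).$$
For even $i$, the first two terms equal $-2x(1+O(|x|+|e|))$ by the mean value theorem. For odd $i$, they equal $2e+O(x^2+e^2)$. Taking $\delta$ small gives (6) and (7). ∎

**Lemma 4.** *There is a random variable $Z\ge1$ with $\mathbb EZ^2\le C$ such that, on the event $Z\sqrt{\kappa/n}\le c$, all coefficients of $\hat\psi_i-\psi_i$ are at most $CZ\sqrt{\kappa^i/n}$ in absolute value, for $2\le i\le J+2$.*

*Proof.* On the second half, take
$$Z=1+\sqrt n\max_{0\le l\le J+2}\kappa^{-l/2}\Big(|(\hat{\mathbb E}-\mathbb E)U^l|+|(\hat{\mathbb E}-\mathbb E)hU^l|\Big).$$
The moment bounds for $U$ give $\mathbb EZ^2\le C$.

The construction is equivariant under affine changes of $S$. Thus $\psi_i$ is the cumulant formed from the moments
$$m_l(y)=\mathbb EU^l+(y-\mathbb EU)s_l,\qquad s_l=\frac{\operatorname{Cov}(h,U^l)}{\operatorname{Cov}(h,U)}=\mathbb E[U^l\mid Y=1]-\mathbb E[U^l\mid Y=0],$$
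and $\hat\psi_i$ is formed from their plug-in versions.

Couple each annotator's two conditional votes monotonically, independently across annotators. The two counts then differ by a sum of independent Bernoulli variables with mean $D$ and second moment at most $2D^2$. Cauchy–Schwarz gives $|s_l|\le C\kappa^{(l-1)/2}$.

The empirical covariance of $h$ and $U^l$ has error at most $CZ\sqrt{\kappa^l/n}$. On the stated event, the empirical denominator is therefore at least $v/4$, and
$$|\hat s_l-s_l|\le CZ\sqrt{\kappa^l/n}+C|s_l|Z\sqrt{\kappa/n}\le CZ\sqrt{\kappa^l/n}.$$
It follows that both coefficients of $m_l$ and of $\hat m_l$ are $O(\kappa^{l/2})$, and that they differ by $O(Z\sqrt{\kappa^l/n})$. The $i$-th cumulant is a fixed linear combination of products $m_{l_1}\cdots m_{l_r}$ with $l_1+\dots+l_r=i$. The lemma follows. ∎

We now prove, for $2\le j\le J+2$,
$$\mathbb E\Big[1\wedge\frac{|\hat\tau_j-\tau|}D\Big]\le C\varepsilon_j\ \ (j\text{ even}),\qquad\mathbb E\Big[1\wedge\frac{|\hat D_j-D|}D\Big]\le C\varepsilon_j\ \ (j\text{ odd}).\tag{8}$$
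These bounds are trivial unless $\varepsilon_j\le1$ and $\Delta$ exceeds a large constant, so assume both.

**Order two.** The parabola $\psi_2(y)=\psi_2(0)+(1+\lambda_2)y-y^2$ has its vertex at $(1+\lambda_2)/2$. The quadratic coefficient of $\hat\psi_2$ is also $-1$. On the event of Lemma 4,
$$|\tau_0-\tau|/D\le C(1/\Delta+Z\kappa/\sqrt n).\tag{9}$$
That event fails with probability at most $C\sqrt{\kappa/n}$. This proves (8) for $j=2$.

**Higher orders.** Let $j\ge3$, and work on the event $Z\sqrt{\kappa^3/n}\le c$. It fails with probability at most $C\sqrt{\kappa^3/n}\le C\varepsilon_j$.

We have $D_0^2/D^2=(-2\hat\psi_3'((\tau_0-\alpha)/D))_+$ and $-2\varphi_3'(y)=1-12(y-\frac12)^2$. For small $c$ and large $\Delta$, (9) and Lemmas 3 and 4 therefore give
$$|\tau_0-\tau|\le\delta D/8,\qquad|D_0-D|\le\delta D/8.$$
So the search box contains $(\tau,D)$, and all its points satisfy $|x|,|e|\le\delta$.

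At $(\tau,D)$ the objective is at most $CZ$, by Lemmas 3 and 4. The same bound holds at the minimizer. Applying Lemma 4 again, its coordinates $(x,e)$ satisfy
$$|G_i(x,e)|\le CZ\varepsilon_i\qquad\text{for }i=j-1,\,j.$$
We will also use $\varepsilon_{j-1}\le\Delta\varepsilon_j$, which follows from (1).

If $j$ is even, (6) and (7) give
$$|x|\le C(Z\varepsilon_j+|e|/\Delta),\qquad|e|\le C(Z\varepsilon_{j-1}+|x|).$$
Substitute the second bound into the first and absorb the term $C|x|/\Delta$. This yields $|x|\le CZ\varepsilon_j$.

If $j$ is odd, they give
$$|x|\le C(Z\varepsilon_{j-1}+|e|/\Delta),\qquad|e|\le C(Z\varepsilon_j+|x|/\Delta+x^2).$$
Substitute the first bound into the second and absorb the term $C|e|/\Delta^2$. This yields $|e|\le C(Z\varepsilon_j+Z^2\varepsilon_{j-1}^2)$. Since $j\ge3$ and $\varepsilon_j\le1$,
$$\varepsilon_{j-1}^2\le2\Delta^{4-2j}+2\kappa^{j-1}/n\le2\varepsilon_j.$$
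Taking expectations proves (8).

**Conclusion.** By (5), $\varepsilon_j\le2\varepsilon_{j'}$ whenever $j'\ge j\ge J+1$. Restricting to orders at most $J+2$ therefore changes $\varepsilon_{\rm even}$ and $\varepsilon_{\rm odd}$ by at most a factor of $2$. Lemma 2 and (8) now give the bound on $\mathcal E$. The bound on $\mathcal L$ follows from (8), because the relative matrix error is at most $(2|\hat\tau-\tau|+|\hat D-D|)/D$. ∎

## C. Proof of Theorem 3

**Lower bounds.** The dimension term in Appendix A holds for every $n$, with a known crowd and individual votes. For the term $\kappa/\sqrt n$, use the two models of Appendix A with $j=2$. Their annotators are identical. Given $X$ and $S$, the vote vector is then uniform among vectors with sum $S$, so it carries no additional information. The bound $c(1\wedge\kappa/\sqrt n)$ thus holds for individual votes and every $n$.

**Known matrices.** Here $\tau$ is known. Apply Lemma 2 with $\hat\tau=\tau$.

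**Individual votes.** As before, assume $n\ge C_0\kappa d$ and condition on an $h$ with $\operatorname{Cov}(h,Y)\ge v/2$. Put
$$\pi_m=\mathbb E\tilde Y_m,\qquad z_m=\operatorname{Cov}(h,\tilde Y_m),\qquad\omega_m=\frac{z_m}{\sum_lz_l}=\frac{b_m-a_m}D.$$
Then $\|\omega\|_2^2\le1/D\le1/2$. The vertex of $\Gamma_2$ is
$$\tau_*=\tau+\frac{D\lambda_2}2=\tau+\frac12-\sum_m\omega_m\frac{a_m+b_m}2.$$
Since $\frac{a_m+b_m}2=\pi_m+\omega_m(\tau-\mathbb ES)$, we obtain
$$\tau=\mathbb ES+\frac{\tau_*-\mathbb ES-\frac12+\sum_m\omega_m\pi_m}{1-\|\omega\|_2^2}.\tag{10}$$
Let $\hat\tau$ be the plug-in version of (10) on the second half, with $\tau_0$ in place of $\tau_*$. Define
$$Z'=Z+\sqrt{n/M}\,\|\hat z-z\|_2+\sqrt n\sum_m\omega_m|\hat\pi_m-\pi_m|.$$
Each $\hat z_m$ and $\hat\pi_m$ has mean squared error $O(1/n)$, so $\mathbb EZ'\le C$. The event $Z'\sqrt{\kappa/n}\le c$ thus fails with probability at most $C\sqrt{\kappa/n}$.

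On this event $\sum_l\hat z_l\ge vD/4$. Therefore
$$\|\hat\omega-\omega\|_2\le CZ'\sqrt{\kappa/n},\qquad\|\hat\omega-\omega\|_1\le CZ'\sqrt{M\kappa/n}=CZ'\Delta\kappa/\sqrt n.$$
By Lemma 4, $|\tau_0-\tau_*|\le CZD\kappa/\sqrt n$. Also $|\hat{\mathbb E}S-\mathbb ES|\le ZD\sqrt{\kappa/n}$. So the numerator in (10) has error at most $CZ'D\kappa/\sqrt n$.

The estimated denominator is at least $1/4$ and has error at most $CZ'\sqrt{\kappa/n}$. The true fraction has absolute value $|\tau-\mathbb ES|\le D/2$. Hence $|\hat\tau-\tau|/D\le CZ'\kappa/\sqrt n$, and Lemma 2 completes the proof. ∎
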